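# Minimax Regret of Extreme Value Bandits with Short Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Asai and Wissow (2024) argue that rewards in heuristic tree search have short Generalized Pareto (GP) tails, but their regret bound covers only the Uniform shape $\xi=-1$. We determine the minimax regret for every negative shape, up to constant factors, with $K$ arms, i.i.d. rewards and a known horizon $T\ge 2K$.

First, let arms be valued by their upper endpoints, and let only their tails be approximately GP, at a known second-order rate. The regret then has four phases, with transitions at $\xi=-1$ and $\xi=-1/2$, and is logarithmic exactly when $\xi\le-1$. One policy is optimal for every assignment of shapes to arms within a known compact range.

Second, consider cumulative regret on exact GP arms in $[0,1]$. The same phases appear if the shapes are known, and an unknown common shape adds $\sqrt T$. If arms can deviate separately, regret $A$ on the nominal shapes forces regret $\Omega(KT/A)$ on nearby ones, and this trade-off is tight.

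## 1 Introduction

Asai and Wissow (2024) recently brought Peaks-Over-Threshold (POT) Extreme Value Theory into Monte Carlo Tree Search for classical planning. They model negated heuristic values by a short-tailed GP distribution, whose upper endpoint estimates the best value in a subtree. Because GP parameters are hard to fit, they fix the shape at $\xi=-1$. This gives the Uniform distribution and their Multi-Armed Bandit (MAB), UCB1-Uniform.

Two questions separate this motivation from their regret bound. The first is what a bandit can achieve when only the *tail* is GP. The second is whether the shape can be left unknown without loss.

This paper answers both with matching lower and upper bounds. When arms are valued by their endpoints and share a fixed shape, the minimax regret has the following order. Here $\rho$ is the rate at which the tails approach GP.

| Shape | Minimax regret |
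|---|---|
| $\xi\le-1$ | $K\log(T/K)$ |
| $-1<\xi<-1/2$ | $K^{-\xi}\,T^{1+\xi}$ |
| $\xi=-1/2$ | $\sqrt{KT/\log(T/K)}$ |
| $-1/2<\xi<0$ | $T(K/T)^{(\rho-\xi)/(1+2\rho)}$, or $\sqrt{KT}$ for exact GP tails |

Our main theorem allows a different shape for each arm. One policy attains its lower bound knowing only $T$, $\rho$ and a constant $\Gamma$ that bounds the model parameters. For endpoints, ignorance of the shapes thus costs only a constant factor.

For cumulative regret, the objective analyzed for UCB1-Uniform, the answer is different. A policy with the optimal regret $O(K\log(T/K))$ on Uniform arms has regret $\Omega(T/\log(T/K))$ on exact GP arms whose shapes are within $O(1/\log(T/K))$ of $-1$. We determine this whole trade-off, with no logarithmic gap.

Like the regret bound of Asai and Wissow, our results concern a single bandit with i.i.d. rewards. We make no claim about the running time of a planner.

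## 2 Preliminaries

### 2.1 Multi-Armed Bandit (MAB)

A policy makes $T$ pulls among $K\ge2$ arms and knows $T$. Arm $i$ returns independent rewards with law $P_i$ and is pulled $t_i$ times. We write $N=T/K$ and assume $N\ge2$.

**Definition 1.** Give each arm a value $v_i\in[0,1]$, and let $\Delta_i=\max_l v_l-v_i$. The *regret* is $R=\sum_i\Delta_i\mathbb E t_i$. It is the *cumulative regret* if $v_i$ is the mean of $P_i$, and the *endpoint regret* if $v_i$ is the upper end of its support.

### 2.2 Standard Inequalities

Suppose arm $i$ has gap at least $\Delta$ in instance $P$, and all other arms have gap at least $\Delta$ in instance $P'$. The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári 2020, Thm. 14.2 and Lemma 15.1), applied to $\{t_i>T/2\}$, give

$$R(P)+R(P')\ \ge\ \frac{T\Delta}{4}\exp\Big(-\sum_l\mathbb E_P[t_l]\,\mathrm{KL}(P_l\|P'_l)\Big).\tag{1}$$

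Let $\bar x_s$ be the average of the first $s$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. Hoeffding's lemma and Ville's inequality give $\Pr(\exists s:\pm s(\bar x_s-\mu)\ge as+b)\le e^{-8ab}$ for $a,b>0$ and either sign. Integrating,

$$\mathbb E\sup_s\Big(\mu-\bar x_s-\frac bs\Big)^+\le\frac1{8b},\qquad \mathbb E\sup_s s(\bar x_s-\mu-a)^+\le\frac1{8a}.\tag{2}$$

## 3 MABs with Short Tails

We first review the closest results and the ideas we borrow.

**Uniform Rewards.** The bound for UCB1-Uniform contains an unspecified constant $\alpha$ and a term of order $(1-\alpha)T^3$, so it gives no sublinear worst-case guarantee. Cowan and Katehakis (2015) and Lee, Chiang, and Sugiyama (2024) obtain the optimal coefficient of $\log T$ on each fixed Uniform instance. The order $\log T$ for exact Uniform arms and fixed $K$ is essentially theirs. For other negative shapes, the best worst-case cumulative regret bound we know is the generic $O(\sqrt{KT})$ of MOSS (Audibert and Bubeck 2009).

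**Estimating the Endpoint.** David and Shimkin (2015) study PAC search for the largest endpoint, given a known lower bound on the tails. Carpentier and Valko (2014) treat heavy tails under a different, max-based regret. The change in estimation rates at $\xi=-1/2$ is classical (Woodroofe 1972; Hall 1982; Smith 1985). We do not claim those rates. Sec. 4 proves the finite-sample versions we need, which are uniform across the transition, starting from the estimator of Pickands (1975).

**Adaptation.** Bandits often cannot adapt to an unknown regularity parameter (Locatelli and Carpentier 2018; Hadiji 2019). Lattimore (2015) found a product trade-off of order $KT$ between the regrets relative to different arms. Our policy combines his arm-dependent confidence levels, the analysis of MOSS, and median amplification as used by Bubeck, Cesa-Bianchi, and Lugosi (2013). Its additional ingredient is a rule that sets the confidence levels from shapes estimated along the way. Lattimore (2018) uses data-dependent levels of another kind for Gaussian arms.

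## 4 Extreme Value Theory (EVT) at Finite Sample Size

We maximize rewards and write $\gamma=-\xi>0$, which we call the *exponent*. Let $S\sim U(0,1)$.

**Definition 2 (GP arm).** A GP arm returns $u-wS^\gamma$, where $w>0$ and $[u-w,u]\subseteq[0,1]$.

This is $\mathrm{GP}(\theta,\gamma w,-\gamma)$ with $\theta=u-w$. Its mean is $(\gamma u+\theta)/(1+\gamma)$, and $\gamma=1$ gives $U(\theta,u)$.

Fix $\Gamma\ge2$ and $\rho\in(0,\infty]$. Unless stated otherwise, exponents lie in $[1/\Gamma,\Gamma]$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $\Gamma$ and $\rho$.

**Definition 3 (POT arm).** A POT arm with exponent $\gamma$ and endpoint $u\in[0,1]$ returns $u-q(S)$. Here $q:(0,1)\to[0,\infty]$ is nondecreasing and, for some $w\in(0,1]$,

$$\Big|\frac{q(s)}{ws^\gamma}-1\Big|\le\Gamma s^\rho\qquad(0<s\le1/\Gamma).$$

We read $s^\infty$ as $0$. This is a second-order condition of the type used by Hall (1982). The rest of the distribution is arbitrary and may include dead-ends, i.e., rewards of $-\infty$. Every GP arm is a POT arm.

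**Definition 4 (Resolution).** Let $\lambda=2\rho/(1+2\rho)$, with $\lambda=1$ if $\rho=\infty$. For real $n\ge1$,

$$r_\gamma(n)=n^{-\gamma}\,V_\gamma(n^\lambda)^{-1/2},\qquad V_\gamma(m)=1+\int_1^m x^{-2\gamma}\,dx.$$

We have $r_\gamma(1)=1$ and $V_\gamma(m)\ge m^{1-2\gamma}$. Differentiation then gives

$$\frac1\Gamma\le-\frac{\partial\log r_\gamma(n)}{\partial\log n}\le\Gamma+\frac12,\qquad 0\le-\frac{\partial\log r_\gamma(n)}{\partial\gamma}\le\log n.\tag{3}$$

The next two theorems show that $n$ samples locate the endpoint to within $r_\gamma(n)$, and no better.

**Theorem 1.** *There are statistics $\hat u_n\in[0,1]$ and $\hat\gamma_n\in[1/\Gamma,\Gamma]$ of $n$ samples, defined using only $\Gamma$ and $\rho$, such that for every POT arm and all $x>0$,*

$$\mathbb E|\hat u_n-u|\le Cr_\gamma(n),\qquad \Pr(|\hat\gamma_n-\gamma|>x)\le Ce^{-cn^\lambda x^2}.\tag{4}$$

(Proof in Appendix A.)

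**Theorem 2.** *Let $P$ be a GP arm with exponent $\gamma$, width $w=1/4$ and endpoint $u\le3/4$. For every real $n\ge1$ there is a POT arm $P'$ with exponent $\gamma$, endpoint $u+r_\gamma(n)/4$, and $\mathrm{KL}(P\|P')\le(\Gamma+2)/n$. If $\rho=\infty$, then $P'$ is a GP arm with the same $\theta$ as $P$.*

*Proof.* Put $m=n^\lambda$, $p=m/n$, $V=V_\gamma(m)$ and $\epsilon=m^{-\gamma}V^{-1/2}\le m^{-1/2}$. We stretch the top $p$ of the mass, letting $P'$ return

$$u-wS^\gamma+w\epsilon\,(p^\gamma-S^\gamma)^+.$$

The endpoint rises by $w\epsilon p^\gamma=r_\gamma(n)/4$. With $w(1+\epsilon)$ in place of $w$, the relative error in Def. 3 is zero for $s\le p$ and at most $\epsilon$ otherwise. For finite $\rho$ we have $\epsilon\le m^{-1/2}=p^\rho$, so $P'$ is a POT arm. For $\rho=\infty$ we have $p=1$, so it is a GP arm.

The two laws agree outside their top $p$ of mass. After an affine change of variable, the conditional laws on that part are those of $Y=S^\gamma$ and $(1+\epsilon)Y-\epsilon$. With $\alpha=1/\gamma$, the divergence is therefore $p\,k(\epsilon)$, where

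$$k(\epsilon)=\alpha\log(1+\epsilon)-(\alpha-1)\,\mathbb E\log(1+\epsilon/Y).$$

Integrating the identity

$$\frac{d}{dy}\frac{y^\alpha}{y+\epsilon}=\frac{(\alpha-1)y^{\alpha-1}}{y+\epsilon}+\frac{\epsilon y^{\alpha-1}}{(y+\epsilon)^2}$$

over $[0,1]$ shows that $k'(\epsilon)=\mathbb E[\epsilon/(Y+\epsilon)^2]$. Hence $k(\epsilon)=\mathbb Ef(\epsilon/Y)$, where

$$f(z)=\log(1+z)-\frac z{1+z}\le\min\{z^2/2,\ \log(1+z)\}.$$

Substituting $S=x/m$ yields

$$n\,\mathrm{KL}(P\|P')=\int_0^m f(x^{-\gamma}V^{-1/2})\,dx\le\int_0^1\log(2x^{-\gamma})\,dx+\frac12\le\Gamma+2.\qquad\square$$

## 5 Bandit for Generalized Pareto Tails

We first define the optimal regret, then give a policy, and then prove that the two match.

**Definition 5.** Let

$$\psi_\gamma(\delta)=\max_{n\ge1}\ n\,r_\gamma(n)\log^+\frac{r_\gamma(n)}{\delta}.$$

Given exponents $\gamma_1,\dots,\gamma_K$, let $\Phi$ be the positive solution of

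$$\Phi=\sum_{i=1}^K\psi_{\gamma_i}(\Phi/T),$$

and put $\delta^*=\Phi/T$.

The solution exists and is unique because $\psi_\gamma$ is continuous, nonincreasing, positive on $(0,1)$ and zero on $[1,\infty)$. By Eq. 3, only $n\le\delta^{-\Gamma}$ matter in the maximum. Thus $\log^+(1/\delta)\le\psi_\gamma(\delta)\le\delta^{-\Gamma-1}$, which gives

$$\delta^*\le N^{-1/(\Gamma+2)},\qquad \Phi\ge\frac{K\log N}{\Gamma+2}.\tag{5}$$

The policy below needs statistics $(\hat v_n,\hat\gamma_n)$ for each arm that satisfy Eq. 4 with $(v_i,\gamma_i)$ in place of $(u,\gamma)$.

**Definition 6 (UCB-POT).** Let $\kappa,n_0$ be the constants chosen in Appendix B, and put

$$\beta=\lceil\Gamma\rceil+2,\qquad J=\lceil\Gamma\log_2N\rceil,\qquad j_0=\Big\lfloor\frac{\log_2N}{(2\Gamma+1)(\Gamma+2)}\Big\rfloor.$$

1. (*Levels*) Level $j$ of arm $i$ draws $b_{ij}$ fresh blocks of $n=n_02^j$ rewards. Its index $I_{ij}$ is the median over blocks of $\hat v_n+\kappa r_{\hat\gamma_n}(n)$. Here $b_{ij}=\beta(1+J-j)$ for $j\le j_0$, and $b_{ij}=\beta(1+|j-j_i|)$ for $j>j_0$.
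2. (*Selection*) Run level 0 of every arm. Then repeatedly select the arm with the largest current index and run its next level. Stop after $T$ pulls.
3. (*Pilot*) Just before level $j_0+1$ of arm $i$, estimate its exponent by $\tilde\gamma_i$, using $2^{j_0}$ extra pulls. Let $\delta_i$ be the least $\delta\in\{1/N,2/N,4/N,\dots\}$ with $\sum_l\psi_{\tilde\gamma_l}(\delta)\le T\delta$. The sum is over all arms piloted so far, including $i$. Let $j_i$ be the largest $j\ge0$ with $r_{\tilde\gamma_i}(2^j)\ge2\delta_i$, or $0$ if there is none.

The pilot is delayed because running it on a clearly bad arm would already exceed a logarithmic regret budget.

Let $*$ be a best arm, and let $s_{ij}$ count the pulls of arm $i$ through level $j$. Taking suprema over completed levels, define

$$D=\sup_j(v_*-I_{*j})^+,\qquad G_i(d)=\sup_j s_{ij}(I_{ij}-v_i-d)^+.$$

**Theorem 3.** *(a) For every $d\ge0$, and even if the indices are replaced by other numbers,*

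$$\sum_i\Delta_it_i\le T(D+d)+6\sum_iG_i(d)+CK\log N.\tag{6}$$

*(b) For the indices of Def. 6, under any nonanticipating selection rule, there is a random $d\ge0$ with $\mathbb E[T(D+d)+\sum_iG_i(d)]\le C\Phi$.*

*Proof.* (a) Since $r_\gamma(2^J)\le1/N$ for every exponent, we have $j_i\le J$. Also $j_0\le J/2$. It follows that $b_{i,j+1}\le2b_{ij}$ and, counting the pilot, $s_{i,j+1}\le6s_{ij}$.

An arm that is never selected has $t_i\le C\log N$. Otherwise, let $j$ be its level when it is last selected. Then $I_{ij}\ge v_*-D$ and $t_i\le6s_{ij}$, so $\Delta_it_i\le(D+d)t_i+6G_i(d)$. Sum over $i$.

(b) See Appendix B. $\square$

**Theorem 4 (Main results).** *For every $K\ge2$, $T\ge2K$ and $\gamma_1,\dots,\gamma_K\in[1/\Gamma,\Gamma]$:*

1. *Every policy, even one that knows the exponents, has endpoint regret at least $c\Phi$ on some instance of POT arms with these exponents.*
2. *UCB-POT, which does not know them, has endpoint regret at most $C\Phi$ on every such instance.*

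*Proof.* Part 2 follows from Thm. 1, Thm. 3 and Eq. 5.

For part 1, relabel the arms so that arm 1 has the smallest $\psi_{\gamma_i}(\delta^*)$. Let $n_i$ attain the maximum in $\psi_{\gamma_i}(\delta^*)$. Take GP arms of width $1/4$ with $v_1=1/2$ and $v_i=1/2-\Delta_i$ for $i\ge2$. Here $2\Delta_i$ is the increase in value produced by Thm. 2 with $n=n_i$. Thus

$$c_1r_{\gamma_i}(n_i)\le\Delta_i\le\frac18,\qquad c_1=\frac1{8(\Gamma+1)}.$$

Let $\bar R$ be the policy's worst-case regret. We may assume $\bar R\le c_1\Phi/8$. Replace arm $i$ alone by its alternative from Thm. 2. Eq. 1 gives

$$\mathbb Et_i\ge\frac{n_i}{\Gamma+2}\log\frac{T\Delta_i}{8\bar R}\ge\frac{n_i}{\Gamma+2}\log\frac{r_{\gamma_i}(n_i)}{\delta^*}.$$

All these expectations refer to the same unmodified instance. Therefore

$$\bar R\ge\frac{c_1}{\Gamma+2}\sum_{i\ge2}\psi_{\gamma_i}(\delta^*)\ge\frac{c_1\Phi}{2(\Gamma+2)}.\qquad\square$$

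**The Four Phases.** We now derive the table in Sec. 1. Let all arms have exponent $\gamma$, and for the rest of this section let constants also depend on $\gamma$.

If $\gamma\ge1$, then $nr_\gamma(n)\le1$, so $\psi_\gamma(\delta)=\log^+(1/\delta)$ and $\Phi\asymp K\log N$.

If $\gamma<1$, evaluating $V_\gamma$ gives

$$r_\gamma(n)\asymp\begin{cases}n^{-\gamma}&\gamma>1/2,\\ (n\log(en))^{-1/2}&\gamma=1/2,\\ n^{-\nu},\quad \nu=\frac{\gamma+\rho}{1+2\rho}&\gamma<1/2,\end{cases}$$

with $\nu=1/2$ if $\rho=\infty$. In each case $nr_\gamma(n)$ grows polynomially, so $\psi_\gamma(\delta)\asymp\delta\,r_\gamma^{-1}(\delta)$ for $\delta$ bounded away from 1. The equation $\psi_\gamma(\delta^*)=N\delta^*$ then gives $\Phi\asymp Tr_\gamma(N)$.

Mixed shapes give further rates. For example, with $\rho=\infty$, one arm with $\gamma<1/2$ among $K-1$ Uniform arms gives $\Phi\asymp\sqrt T+K\log N$.

**Knowledge of $\rho$.** For $\gamma\ge1/2$, any positive lower bound on $\rho$ yields the same order of regret. For $\gamma<1/2$, no policy is optimal for both $\rho=\infty$ and a finite $\rho$.

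To see this, suppose a policy has endpoint regret $O(\sqrt{KT})$ on GP arms with exponent $\gamma$. For the finite $\rho$, take $n=N^{1/(2-2\nu)}$, and give $K-1$ GP arms of width $1/4$ the gap $r_\gamma(n)/8$. One of them has $\mathbb Et_i=O(\sqrt N n^\nu)=O(n)$. Thm. 2 and Eq. 1 then force regret $\Omega(TN^{-\nu/(2-2\nu)})$ on POT arms. Since $\nu<1/2$, this exceeds $\Phi\asymp TN^{-\nu}$ by a power of $N$.

## 6 Cumulative Regret

We next value arms by their means. A tail condition does not determine the mean, so we use GP arms and set $\rho=\infty$.

Two GP arms with the same support and exponents $\gamma\le\gamma'$ have divergence

$$\log\frac{\gamma'}{\gamma}+\frac{\gamma}{\gamma'}-1=f\Big(\frac{\gamma'}{\gamma}-1\Big)\le\frac{(\gamma'-\gamma)^2}{2\gamma^2}.\tag{7}$$

In the lower bounds below, a perturbed exponent is allowed to exceed $\Gamma$.

**Known Shapes.** This is the setting of the UCB1-Uniform bound, extended to all negative shapes.

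**Theorem 5.** *On GP arms with known exponents, the minimax cumulative regret is $\asymp\Phi$.*

*Proof.* The alternative in Thm. 2 raises the mean by $\gamma r_\gamma(n)/(4+4\gamma)\ge2c_1r_\gamma(n)$. So the lower bound proof of Thm. 4 applies unchanged. Its unmodified arms have supports in $[1/8,3/4]$, as Thm. 2 requires.

For the upper bound, put $\omega=\gamma/(1+\gamma)$, and let $x_{\min}$ be the smallest of $n$ samples. Use

$$\hat v_n=\omega\hat u_n+(1-\omega)x_{\min}.\tag{8}$$

We have $\mathbb E(x_{\min}-\theta)=w\gamma/(n+\gamma)\le Cr_1(n)$. By Eq. 3, the estimate $\hat v_n$ therefore satisfies Eq. 4 with the known exponent $\min(\gamma,1)$. This truncation does not change $\psi_\gamma$. Apply Thm. 3. $\square$

**One Unknown Shape.** When the arms share a shape, every pull helps to estimate it.

**Theorem 6.** *On GP arms with a common unknown exponent $\gamma$, one policy has cumulative regret at most $C(\Phi+\sqrt T)$ for all $\gamma\in[1/\Gamma,\Gamma]$. For each such $\gamma$, every policy has regret at least $c(\Phi+\sqrt T)$ on some instance with common exponent $\gamma$ or $\gamma+T^{-1/2}$.*

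*Proof.* For the lower bound, Thm. 5 supplies the term $\Phi$. Next give arm 1 width $1/2$ and the others width $1/4$. Fix the supports so that all means equal $1/2$ at exponent $\gamma+T^{-1/2}/2$. Arm 1 is worse than the others by at least $c/\sqrt T$ at exponent $\gamma$, and better by at least $c/\sqrt T$ at $\gamma+T^{-1/2}$. Eq. 1 and Eq. 7 give the term $\sqrt T$.

For the upper bound, take $n_0$ divisible by 3 and split the pulls of every level into triples. From each sorted triple $x_1>x_2>x_3$, compute $Q=(x_1-x_2)/(x_1-x_3)$. The law of $Q$ does not depend on $u$ or $w$, so these ratios form an i.i.d. sequence in $[0,1]$.

We can write $Q=(e^{a\gamma}-1)/(e^{b\gamma}-1)$, where $0<a<b$ have a law free of $\gamma$. Then

$$\partial_\gamma\log Q=\frac a{1-e^{-a\gamma}}-\frac b{1-e^{-b\gamma}}<0.$$

On a compact set of $(a,b)$ with positive probability, $\partial_\gamma Q$ is bounded away from zero. So $\gamma\mapsto\mathbb EQ$ has a Lipschitz inverse on $[1/\Gamma,\Gamma]$.

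At each selection time $\tau$, invert the clipped average of the ratios to obtain an estimate $\hat\omega_\tau$ of $\omega$. At least $\tau/4$ ratios are available. Doob's inequality for reverse martingales gives $\mathbb E\sup_{\tau\ge t}|\hat\omega_\tau-\omega|\le C/\sqrt t$.

Run UCB-POT with Eq. 8 and the exponent estimate $\min(\hat\gamma_n,1)$. At each selection, recompute the indices with $\hat\omega_\tau$ in place of $\omega$. Each differs from its ideal version by at most $|\hat\omega_\tau-\omega|$, and Thm. 3(b) applies to the ideal versions.

In the proof of Eq. 6, charge this extra error to the $s_{ij}$ pulls preceding the arm's last selection. The added term is at most $12\sum_{t\le T}\sup_{\tau\ge t}|\hat\omega_\tau-\omega|$, whose expectation is at most $C\sqrt T$. $\square$

**Misspecified Shapes.** Finally, we ask how well a policy tuned to nominal shapes can do when they are wrong.

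**Theorem 7.** *Fix nominal exponents $\gamma_1,\dots,\gamma_K$.*

1. *Suppose a policy has cumulative regret at most $A$ on all GP instances with these exponents. Then its regret is at least $cKT/A$ on a GP instance in which at most one exponent is changed, by at most $CK/A$.*
2. *For every $A\in[\Phi,\sqrt{KT}]$, some policy has regret at most $CA$ on all nominal GP instances, and at most $CKT/A$ on all instances with rewards in $[0,1]$.*

*Proof.* (1) Put $\Delta=\min\{K/A,\ 1/(16+16\Gamma)\}$. Thm. 5 and Eq. 5 give $A\ge cK$, so $\Delta\asymp K/A$. Take nominal arms of width $1/4$, one with mean $1/2$ and the rest with mean $1/2-\Delta$. Some suboptimal arm has $\mathbb Et_i\le2A/(K\Delta)$.

Keep its support and increase its exponent until its mean rises by $2\Delta$. The increase needed is at most $16(1+\Gamma)^2\Delta$. By Eq. 7, the total divergence is at most $CA\Delta/K\le C$. By Eq. 1, one of the two instances has regret at least $cT\Delta$.

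(2) Let $B=KT/A\ge A$. Use the policy of Thm. 5, but clip each index to

$$\Big[\bar x_s+\frac A{Ks}-\frac BT,\ \ \bar x_s+\frac B{Ks}\Big],$$

where $s=s_{ij}$ and $\bar x_s$ is the arm's average reward. Write $D',G_i'$ for the quantities in Eq. 6 after clipping.

The clipped index is at least the smaller of $I_{ij}$ and the upper limit. It is at most the larger of $I_{ij}$ and the lower limit. On a nominal instance, Eq. 2 therefore gives

$$\mathbb ED'\le\mathbb ED+\frac K{8B},\qquad \mathbb EG'_i(d)\le\mathbb EG_i(d)+\frac AK+\frac T{8B}.$$

By Thm. 3, the regret is at most $C(\Phi+A)$.

On an arbitrary instance, we use only that the index lies in the clipping interval. Eq. 2 gives

$$\mathbb ED'\le\frac BT+\frac K{8A},\qquad \mathbb EG'_i(B/T)\le\frac BK+\frac T{8B}.$$

Eq. 6 with $d=B/T$ bounds the regret by $CB$. $\square$

For Uniform nominal arms, $A\asymp K\log N$ corresponds to $B\asymp T/\log N$. At the other end, a policy with regret $O(\sqrt{KT})$ on all GP arms has worst-case regret $\Omega(\sqrt{KT})$ even on Uniform arms.

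## 7 Conclusion

The shape chosen for UCB1-Uniform is the largest negative shape that permits logarithmic worst-case regret. Whether it needs to be fixed depends on the objective. For endpoint regret, a second-order tail condition suffices, dead-ends need no special treatment, and the shapes can be learned at a constant-factor cost. For cumulative regret, a logarithmic guarantee on Uniform arms forces nearly linear regret on GP arms with nearly Uniform shapes. We have not optimized constants. Unknown horizons and the dependent rewards of a search tree remain open.

## Appendix A: Proof of Theorem 1

Let $m$ be the largest power of two not exceeding $n^\lambda/(2\Gamma)$. Bounded $n$ can be absorbed into the constants, so assume $m\ge4$. Write the samples in decreasing order as $x_k=u-q(S_k)$, where $S_1<\dots<S_n$ are Uniform order statistics.

Below, sums range over $k\in\{1,2,4,\dots,m\}$. Define

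$$\hat\gamma=\log_2\frac{x_{m/2}-x_m}{x_{m/4}-x_{m/2}},\qquad \hat a=\frac{x_{m/2}-x_m}{1-2^{-\hat\gamma}},\qquad \hat u=\sum_kp_k(\hat\gamma)\big(x_k+\hat a(k/m)^{\hat\gamma}\big),$$

where $p_k(g)\propto k^{1-2g}$ are weights summing to one. We clip $\hat\gamma$ to $[1/\Gamma,\Gamma]$ before using it, and clip $\hat u$ to $[0,1]$. If an expression is undefined, we output $(\hat u,\hat\gamma)=(0,1)$.

**Order Statistics.** Put $\zeta_k=nS_k/k-1$. Binomial Chernoff bounds give

$$\Pr(|\zeta_k|>x)\le2e^{-kx^2/(2+2x)},\tag{9}$$

so $\|\zeta_k\|_p\le C_pk^{-1/2}$ for every $p\ge1$. For $k\le l$,

$$\mathrm{Cov}(S_k,S_l)=\frac{k(n+1-l)}{(n+1)^2(n+2)},\qquad \mathbb E\zeta_k=-\frac1{n+1}.$$

Hence $\mathbb E\zeta_k\zeta_l\le2/l$.

**The Exponent.** Let $a=w(m/n)^\gamma$ and

$$\eta=m^{-1/2}+\max(|\zeta_{m/4}|,|\zeta_{m/2}|,|\zeta_m|).$$

If $\eta$ is below a small constant, then $S_m\le2m/n\le1/\Gamma$ and $S_m^\rho\le m^{-1/2}$. Def. 3 then gives $q(S_k)=a(k/m)^\gamma(1+O(\eta))$ for $k=m/4,m/2,m$. Therefore

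$$|\hat\gamma-\gamma|+|\hat a/a-1|\le C\eta.$$

By clipping, $|\hat\gamma-\gamma|\le\min(\Gamma,C\eta)$ holds always. With Eq. 9, this proves the second bound in Eq. 4.

**The Endpoint.** Put $W=\sum_kk^{1-2\gamma}$, $p_k=p_k(\gamma)$ and $r=r_\gamma(n)$. Then $W\asymp V_\gamma(n^\lambda)$ and $r\asymp n^{-\gamma}W^{-1/2}$. Since $k^{1/2-\gamma}\le W^{1/2}$,

$$p_k(k/n)^\gamma=n^{-\gamma}k^{1-\gamma}/W\le Cr\sqrt k.\tag{10}$$

The event $\eta>c/\log m$ has probability at most $Ce^{-cm/\log^2m}\le Cr$, and the error on it is at most 1. Off this event, $p_k(\hat\gamma)/p_k=1+O(\eta\log m)$, and the error before clipping is a sum of four terms.

1. *Fitted correction.* We have $|\hat a(k/m)^{\hat\gamma}-a(k/m)^\gamma|\le C\eta(k/n)^\gamma\log(em/k)$. By Eq. 10, the weighted sum has expectation at most $Cr\sum_k\sqrt{k/m}\,\log(em/k)\le Cr$.

2. *Departure from GP.* We have $|q(S_k)-wS_k^\gamma|\le CS_k^\gamma m^{-1/2}$ and $\mathbb ES_k^\gamma\le C(k/n)^\gamma$. The same summation gives $Cr$.

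3. *Fitted weights.* Replacing $p_k(\hat\gamma)$ by $p_k$ in the sampling error changes it by at most $C\eta\log m\sum_kp_k(k/n)^\gamma|(1+\zeta_k)^\gamma-1|$. By Cauchy–Schwarz and Eq. 10, this has expectation at most $Crm^{-1/2}\log^2m\le Cr$.

4. *Sampling error.* What remains is at most $n^{-\gamma}W^{-1}\big|\sum_kk^{1-\gamma}((1+\zeta_k)^\gamma-1)\big|$.

For the last term, write $(1+\zeta)^\gamma-1=\gamma\zeta+O(\zeta^2+|\zeta|^\Gamma)$, valid for $\zeta\ge-1$. The remainders contribute at most $Cn^{-\gamma}W^{-1}\sum_kk^{-\gamma}\le Cr$ in expectation. For the linear part,

$$\mathbb E\Big(\sum_kk^{1-\gamma}\zeta_k\Big)^2\le4\sum_{k\le l}k^{1/2-\gamma}\,l^{1/2-\gamma}\sqrt{k/l}\le CW,$$

using $2yz\le y^2+z^2$ and summing geometric series. It contributes at most $Cn^{-\gamma}W^{-1/2}\le Cr$. $\square$

## Appendix B: Proof of Theorem 3(b)

Write $r_i,\psi_i$ for the functions at $\gamma_i$, and $\tilde r_i,\tilde\psi_i$ for those at $\tilde\gamma_i$. For the analysis, draw all $K$ pilot samples in advance, and complete any level interrupted by the horizon. Sums over $j$ range over levels that are started.

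**One Level.** By Eq. 3 and Eq. 4,

$$\mathbb E\big|\hat v_n+\kappa r_{\hat\gamma_n}(n)-v_i-\kappa r_i(n)\big|\le r_i(n)\big(C+\kappa\,\mathbb E[n^{|\hat\gamma_n-\gamma_i|}-1]\big).$$

The last expectation tends to zero uniformly as $n\to\infty$. Choose $\kappa$ and $n_0$ so that the right side is at most $\kappa r_i(n)/16$ for all $n\ge n_0$.

Put $\epsilon_{ij}=\kappa r_i(n_02^j)\le\kappa r_i(2^j)$. For $x\ge1$, one block misses $v_i+\epsilon_{ij}$ by more than $x\epsilon_{ij}$ with probability at most $1/(16x)$. The median of $b\ge4$ blocks does so with probability at most $2^b(16x)^{-b/2}\le2^{-b}x^{-2}$.

Let $Z_{ij}$ be the distance from $I_{ij}$ to $[v_i,v_i+2\epsilon_{ij}]$. Integrating over $x$,

$$\mathbb E[Z_{ij}\mid\text{pilots and earlier levels}]\le\epsilon_{ij}2^{-b_{ij}}.\tag{11}$$

Both $b_{ij}$ and $s_{ij}$ are determined by this conditioning.

**Pilots.** Call arm $i$ *good* if $|\tilde\gamma_i-\gamma_i|\le1/J$, and *bad* otherwise. An arm is bad with probability at most

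$$C\exp(-c2^{\lambda j_0}/J^2)\le CN^{-\Gamma-1}.$$

For a good arm, Eq. 3 gives $\tilde r_i(n)/r_i(n)\in[1/2,2]$ for $n\le2^J$. Only these $n$ matter in $\tilde\psi_i(\delta)$ when $\delta\ge1/N$. For such $\delta$, a good arm has $\tilde\psi_i(\delta)\le2\psi_i(\delta/2)$, and every arm has $\tilde\psi_i(\delta)\le N^{\Gamma+1}$.

Let $\bar\delta$ be the output of the pilot rule applied to all $K$ arms, so every $\delta_i\le\bar\delta$. If $M$ arms are bad, any grid point with $T\delta\ge2\Phi+MN^{\Gamma+1}$ satisfies the rule's inequality. Thus

$$T\,\mathbb E\bar\delta\le K+4\Phi+2N^{\Gamma+1}\mathbb EM\le C\Phi.\tag{12}$$

Among the arms assigned the same grid point $\delta$, consider the last one piloted. Its defining inequality shows that their values $\tilde\psi_i(\delta)$ sum to at most $T\delta$. Summing over the grid,

$$\sum_{i\text{ piloted}}\tilde\psi_i(\delta_i)\le2T\bar\delta.\tag{13}$$

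For a good piloted arm, the definition of $j_i$ and Eq. 3 give $r_i(2^{j_i})\le C\delta_i$. Take $d=C'\bar\delta$, with $C'$ large enough that $2\epsilon_{ij}\le d$ in two cases: for every arm when $j\ge J$, and for good piloted arms when $j\ge j_i$.

**The Best Arm.** We have $D\le\sum_jZ_{*j}$. For any $h\ge0$, Eq. 3 and the choice of $\beta$ give

$$\sum_{j\ge0}r_*(2^j)\,2^{-\beta(1+|j-h|)}\le Cr_*(2^h).$$

Apply this with $h=J$ before the pilot and $h=j_*$ after it. The sum of the right sides of Eq. 11 is then at most $C\bar\delta$ if the best arm is good, and at most $C$ otherwise. Hence $T\,\mathbb E(D+d)\le C\Phi$ by Eq. 12.

**Exploration.** We have

$$G_i(d)\le\sup_js_{ij}(2\epsilon_{ij}-d)^++\sum_js_{ij}Z_{ij}.$$

By Eq. 11, we may replace $Z_{ij}$ by $\epsilon_{ij}2^{-b_{ij}}$ when bounding the expectation. Also $\sum_j2^{-b_{ij}}\le C$, and

$$s_{ij}\le C2^{\min(j,j_0)}\log N+Cb_{ij}2^j\,\mathbf 1\{j>j_0\}.$$

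We treat the two parts of this bound separately.

For $j\le j_0$, Eq. 3 and Eq. 5 give $\log(r_i(2^j)/\delta^*)\ge(\log N)/(2\Gamma+4)$. So the first part contributes at most

$$C\max_{j\le j_0}2^jr_i(2^j)\log N\le C\psi_i(\delta^*).$$

These terms sum to at most $C\Phi$.

For the second part, first consider a good piloted arm. If $j_i\ge1$ and $j\le j_i$, then

$$\log(\tilde r_i(2^j)/\delta_i)\ge\big(1+(j_i-j)/\Gamma\big)\log2.$$

Consequently, for all $j\le j_i$, including the case $j_i=0$,

$$(1+j_i-j)\,2^jr_i(2^j)\le C\big(1+\tilde\psi_i(\delta_i)\big).$$

This controls levels up to $j_i$ in both the supremum and the sum. Later levels add nothing to the supremum, and their terms in the sum are at most $C2^{j_i}r_i(2^{j_i})\,2^{-(j-j_i)}$. The arm therefore contributes at most $C(1+\tilde\psi_i(\delta_i))$. By Eq. 12 and Eq. 13, the expected total over good arms is at most $C\Phi$.

For a bad arm, $j_i\le J$, and levels $j\ge J$ add nothing to the supremum. Its contribution is at most $CJ2^J\le CN^{\Gamma+1}$. The expected total over bad arms is at most $CK\le C\Phi$. $\square$
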